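# A Volume Law for the Gradient Complexity of Sequences of Large Scale Optimization Problems with Application to Real-Time Tracking

Claude

*Autonomous unpublished manuscript*

**Abstract**

In motion control, the Conjugate Gradient Method (CGM) is applied to a long sequence of related problems. This study determines the cost of such a sequence, in exact arithmetic and in the worst case over the dimension. Let $V(\varepsilon)$ be the logarithm of the largest volume, in units of $\varepsilon$, spanned by a subset of the targets $r_1,\dots,r_T$. Suppose that $AA^T$ has eigenvalues in $[\mu,L]$, and put $\kappa=L/\mu$ and $C=\ln\frac{\sqrt\kappa+1}{\sqrt\kappa-1}$. For every sequence of targets, any adaptive randomized method needs at least $V(\varepsilon)/C$ gradients to guarantee $\|Ax_t-r_t\|\le\varepsilon$ for all $t$. The CGM, started from the best combination of its earlier solutions, needs at most $(1+\delta)V(\varepsilon/\Lambda)/C$, where $\Lambda$ depends only on $\delta$ and $\kappa$. A similar law holds for smooth strongly convex functions with Lipschitz Hessians whose minimizers are bounded and have known inner products.

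As an application, we track such functions with one gradient per sampling period $h$, allowing earlier samples to be reused. As $h\to0$, the optimal dimension-free error is $\exp(-(1+o(1))\sqrt{2\pi aC/h})$ for minimizer paths that are bounded and analytic in a strip of half-width $a$. For bounded paths of bandwidth $\Omega$, it is $\exp(-(1+o(1))\pi C/(\Omega h))$.

**Keywords:** Conjugate gradient method; Oracle complexity; Multiple right-hand sides; Time-varying optimization; Tracking error

## 1. Introduction

Consider a sequence of unconstrained problems

$$\min f_t(x),\quad x\in R^n,\qquad t=1,\dots,T. \tag{1}$$

For a single function, the CGM takes steps $x_{k+1}=x_k+\alpha_kd_k$. Alhawarat et al. [1] recently proposed the four-term direction

$$d_k=-g_k+\frac{g_k^T(y_{k-1}-\tau s_{k-1})}{\|g_{k-1}\|^2}\,d_{k-1}-\frac{g_k^Td_{k-1}}{\|g_{k-1}\|^2}\,(y_{k-1}+s_{k-1}), \tag{2}$$

where $g_k$ is the gradient, $y_{k-1}=g_k-g_{k-1}$, $s_{k-1}=x_k-x_{k-1}$ and $\tau>0$. They use it to move a robot arm along a Lissajous curve by minimizing $\frac12\|\Upsilon(x)-r_t\|^2$ at 200 time steps, where $\Upsilon$ is the kinematic map. They stress that methods designed for static problems may not suit time-varying ones, but their analysis treats one problem at a time. This raises two questions. How many gradients does the whole curve cost, and can the CGM attain that cost?

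The basic case is

$$f_t(x)=\tfrac12\|Ax-r_t\|^2, \tag{3}$$

where $AA^T$ has eigenvalues in $[\mu,L]$ and $\kappa=L/\mu>1$. With exact line search, (2) becomes the method of Hestenes and Stiefel [2]. Its $m$-th iterate from a starting point $z$ satisfies

$$\|Ax^{(m)}-r_t\|\le 2e^{-Cm}\|Az-r_t\|,\qquad C=\ln\frac{\sqrt\kappa+1}{\sqrt\kappa-1}. \tag{4}$$

Thus one target of unit length costs about $\ln(1/\varepsilon)/C$ gradients. In 1992, Nemirovsky [3] showed that estimates of this type are optimal in order when the dimension is large.

For several targets, Saad [4] and Chan and Wan [5] reused the Krylov subspace of one problem for the others. In 1998, Fischer [6] proposed to start each problem from the best combination of earlier solutions. Guido et al. [7] bounded the error of such starting points for data that are analytic in time.

On the side of lower bounds, Simchowitz et al. [8] proved that the cost of computing several eigenvectors grows linearly with their number. Chewi et al. [9] reduced adaptive methods to block Krylov methods by rotational invariance. That reduction grants every starting vector its own Krylov subspace, so it does not measure how targets compete for a shared budget.

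For real-time tracking with sampling period $h$, Simonetto et al. [10] obtained errors $O(h^2)$ and $O(h^4)$ by prediction and correction. Madden et al. [11] showed that the optimal error has order $\sqrt\kappa\,\sigma$ when the minimizer moves at most $\sigma$ per step and old samples may be reused. In 2025, Kamijima et al. [12] obtained $O(h^p)$ for every fixed $p$. Wu et al. [13] showed that linear time-invariant methods which track polynomial paths of degree $p-1$ cannot have a convergence factor below $e^{-C/p}$.

We characterize the cost of each individual sequence. For $I\subset\{1,\dots,T\}$, define

$$\operatorname{vol}(I)=\det\big((r_s^Tr_t)_{s,t\in I}\big)^{1/2},\qquad V(\varepsilon)=\max_I\ \ln\frac{\operatorname{vol}(I)}{\varepsilon^{|I|}}, \tag{5}$$

with $\operatorname{vol}(\emptyset)=1$. Let $N^*(\varepsilon)$ be the least number of gradients that guarantees residuals at most $\varepsilon$ in (3), for all admissible matrices of all sizes. We prove

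$$\frac{V(\varepsilon)}{C}\le N^*(\varepsilon)\le(1+\delta)\,\frac{V(\varepsilon/\Lambda)}{C}, \tag{6}$$

where $\Lambda$ does not depend on the targets or on their number. The classical complexity law therefore holds for every family of targets, with length replaced by volume. We are not aware of an earlier lower bound of this kind, or of an earlier optimality proof for Fischer's projection.

## 2. The proposed methods

Algorithm 1 is Fischer's method [6] with two tolerances. A problem is skipped if its residual is already at most $\varepsilon$. Otherwise it is solved to the smaller tolerance $\eta=\varepsilon/\Lambda$.

**Algorithm 1** (for problems (3))

Step 1. Choose $\Lambda>2$. Set $\eta=\varepsilon/\Lambda$, $U=\{0\}$ and $t=1$.

Step 2. Compute a minimizer $z_t$ of $\|Ax-r_t\|$ over $x\in U$.

Step 3. If $\|Az_t-r_t\|\le\varepsilon$, set $x_t=z_t$ and go to Step 5.

Step 4. From $z_t$, apply (2) with exact line search until the residual is at most $\eta$. Call the result $x_t$, and replace $U$ by $U+\operatorname{span}\{x_t\}$.

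Step 5. If $t<T$, increase $t$ by one and return to Step 2.

The images $Ax_t$ are stored with the solutions, so Step 2 needs no matrix products. Each iteration of Step 4 needs one product with $A^T$ and one with $A$. The algorithm uses no information about the spectrum or about future targets.

For nonquadratic functions, minimization over $U$ would require further evaluations. Algorithm 2 uses the inner products of the minimizers $c_t$ instead, which are assumed known. It calls a *corrector*, that is, a method whose output after $m$ gradients satisfies

$$\|x^{(m)}-c_t\|\le Ke^{-C'm}\|z-c_t\|\quad\text{whenever }\|z-c_t\|\le2, \tag{7}$$

with $K\ge1$ and $C'>0$. Lemma 3.3 provides one.

**Algorithm 2** (for problems (1) with $\|c_t\|\le1$)

Step 1. Choose $\Lambda\ge8$. Set $\eta=\varepsilon/\Lambda$, $k=0$ and $t=1$.

Step 2. Let $t_1,\dots,t_k$ be the problems corrected so far. From the inner products, find $p\in R^k$ attaining

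$$\sigma_t^2=\min_p\Big(\big\|c_t-\sum_ip_ic_{t_i}\big\|^2+\eta^2\|p\|^2\Big).$$

Let $z_t$ be the projection of $\sum_ip_ix_{t_i}$ onto the unit ball.

Step 3. If $\sqrt2\,\sigma_t\le\varepsilon$, set $x_t=z_t$ and go to Step 5.

Step 4. Obtain $x_t$ from $z_t$ by $\lceil\ln(\sqrt2K(k+2)\sigma_t/\eta)/C'\rceil$ corrector steps. Set $t_{k+1}=t$ and increase $k$ by one.

Step 5. If $t<T$, increase $t$ by one and return to Step 2.

## 3. Complexity analysis

We work under one of the following two conditions.

**Assumption 1**

A. The functions have the form (3), with targets in the first $d$ coordinates of the range space. The eigenvalues of $AA^T$ lie in a set $S\subset(0,\infty)$ that is a finite union of nondegenerate compact intervals.

B. Each $f_t$ is twice differentiable, $\mu I\preceq\nabla^2f_t\preceq LI$ with $0<\mu<L$, and $\nabla^2f_t$ is $M$-Lipschitz. The minimizers satisfy $\|c_t\|\le1$. Here $S=[\mu,L]$, and no relation between the Hessians of different $f_t$ is assumed.

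Let $C>0$ be the value at $0$ of the Green function of the complement of $S$ with pole at infinity. For $S=[\mu,L]$, this is the constant in (4). Let $\nu$ be the harmonic measure of that complement at $0$, which is a probability measure on $S$. The following facts are classical [14,15].

**Lemma 3.1** (i) Every nonzero polynomial $p$ of degree at most $N$ satisfies

$$\ln|p(0)|\le CN+\int\ln|p|\,d\nu. \tag{8}$$

(ii) For each $C'\in(0,C)$ there is $K\ge1$ such that, for every $m$, some real polynomial of degree at most $m$ has $p(0)=1$ and $\max_S|p|\le Ke^{-C'm}$. For an interval, one can take $K=2$ and $C'=C$.

### 3.1 The volume inequality

Under Assumption 1A, a *method of cost $N$* has the following abilities:

- It knows $S$ and all targets in advance, and has unlimited memory and arithmetic.
- It accesses $A$ only through products $Av$ and $A^Tw$, at vectors chosen adaptively and possibly at random.
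- It makes at most $N$ products with $A^T$, and its total number of products is bounded independently of the dimension.

A gradient of (3) costs one product of each kind. Function values, exact line searches and minimization over a given subspace need only products with $A$. They are therefore free in the following lower bound.

**Theorem 3.1** Let $S$, $N$, $Q$, $d$ and $\delta\in(0,1)$ be given. There is a random square matrix $A$, of size polynomial in $N,Q,d,1/\delta$, such that $AA^T$ has eigenvalues in $S$ and the following holds. Take any $r_1,\dots,r_T\in R^d$ and any method of cost $N$ that makes at most $Q-T$ products in total. With probability at least $1-\delta$, its outputs satisfy

$$\prod_{t\in I}\|Ax_t-r_t\|\ \ge\ (1-\delta)^{|I|}\,e^{-CN}\operatorname{vol}(I)\qquad\text{for every }I. \tag{9}$$

Moreover, $\|A^{-1}r\|=\gamma\|r\|$ for all $r\in R^d$, where $\gamma\le(\min S)^{-1/2}$ depends only on $S$ and $N$.

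**Proof.** *Construction.* By Carathéodory's theorem, there are $J\le2N+1$ points $\lambda_j\in S$ and weights $\pi_j>0$ such that $\sum_j\pi_jp(\lambda_j)=\int p\,d\nu$ for all polynomials of degree at most $2N$. Put $D=\lceil JQd/\delta^2\rceil$ and $n=JD$, and split $R^n$ into $J$ blocks of size $D$. Define

$$A_0=\bigoplus_j\sqrt{\lambda_j}\,I_D,\qquad u_i=\bigoplus_j\sqrt{\pi_j}\,e_i,\quad i=1,\dots,d.$$

The vectors $u_i$ are orthonormal. They lie in the subspace $Z$ formed by the first $d$ coordinates of every block. For a row $P=(P_1,\dots,P_d)$ of polynomials of degree at most $N$, put $\iota(P)=\sum_iP_i(A_0^2)u_i\in Z$. Then

$$\|\iota(P)\|^2=\int\|P(\lambda)\|^2\,d\nu(\lambda). \tag{10}$$

Let $O_1$ be uniformly distributed among the orthogonal matrices that send $u_i$ to the $i$-th coordinate vector of $R^n$ for all $i\le d$. Let $O_2$ be an independent uniform orthogonal matrix, and set $A=O_1A_0O_2^T$. The last claim of the theorem holds with $\gamma^2=\sum_j\pi_j/\lambda_j$.

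*The vectors available to the method.* We use rotational invariance, as in [8,9]. Fix the random seed of the method, and count its $T$ outputs as further products with $A$. We describe the run in base coordinates, which are $O_1^Tw$ for a range vector and $O_2^Tv$ for a domain vector. In these coordinates, both kinds of product are multiplication by $A_0$.

Let $E_1$ be the span of the $u_i$ and of all range vectors submitted or returned so far. Let $E_2$ be the span of all domain vectors submitted or returned so far. We sample $O_1$ and $O_2$ progressively. Conditionally on the run so far, each $O_i$ is known on $E_i$, and the two matrices are independent and uniform among the orthogonal extensions.

Suppose that the $l$-th submitted vector has a nonzero component orthogonal to $O_iE_i$. In base coordinates, this component has a uniformly random direction in $E_i^\perp$. We generate that direction by projecting a fresh standard Gaussian vector $\xi_l\in R^n$ onto $E_i^\perp$. The answer is then determined in base coordinates, and the image of its new component is sampled uniformly among the unused directions. Both operations preserve the conditional uniformity. Thus, for independent Gaussian vectors $\xi_1,\dots,\xi_Q$, the $l$-th submitted vector always lies in $E_i+\operatorname{span}\{\xi_l\}$.

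Let $Y_j\subset R^D$ be spanned by the $j$-th blocks of $\xi_1,\dots,\xi_Q$, and put $Y=\bigoplus_jY_j$. This subspace contains every $\xi_l$ and is invariant under $A_0$. Let $w_1,\dots,w_N$ be the vectors submitted to $A^T$, padded with zeros if necessary. By induction, after $k$ of them have been submitted,

$$E_2\subset Y+\operatorname{span}\{A_0w_j:j\le k\},\qquad E_1\subset Y+\operatorname{span}\{u_i\}+\operatorname{span}\{A_0^2w_j:j\le k\}.$$

Hence there are an $N\times d$ matrix $B$ and a strictly lower triangular $N\times N$ matrix $X$, both depending on the run, such that

$$w_k\equiv\sum_iB_{ki}u_i+\sum_{j<k}X_{kj}A_0^2w_j\pmod Y.$$

The image of each output lies in $Y+\operatorname{span}\{A_0^2w_j\}$. Therefore $r_t-Ax_t$, in base coordinates, is congruent modulo $Y$ to $\iota(R_t)$, where

$$R_t(\lambda)=r_t^T-\lambda\,\zeta_t(I_N-\lambda X)^{-1}B \tag{11}$$

for some row vector $\zeta_t$. Since $X$ is nilpotent, $R_t$ is a polynomial of degree at most $N$.

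*Removing the random directions.* Each $Y_j$ is a uniform subspace of dimension $Q$. Thus

$$\mathbb E\sum_{j\le J}\sum_{i\le d}\|\operatorname{Proj}_{Y_j}e_i\|^2=\frac{JdQ}{D}\le\delta^2.$$

By Markov's inequality, the sum is at most $\delta$ with probability at least $1-\delta$. On this event, $\operatorname{dist}(z,Y)\ge(1-\delta)\|z\|$ for every $z\in Z$. Equation (10) and Jensen's inequality give

$$\ln\|Ax_t-r_t\|\ge\ln(1-\delta)+\int\ln\|R_t(\lambda)\|\,d\nu. \tag{12}$$

*One determinant for all targets.* Fix a nonempty $I$ with $\operatorname{vol}(I)>0$. Let $r_I$, $\zeta_I$ and $R_I$ be the matrices with rows $r_t^T$, $\zeta_t$ and $R_t$ for $t\in I$. Let the columns of $W$ be an orthonormal basis of $\operatorname{span}\{r_t:t\in I\}$, and put $p(\lambda)=\det(R_I(\lambda)W)$. Then $|p(0)|=\operatorname{vol}(I)$.

Since $\det(I_N-\lambda X)=1$, the Schur complement formula gives

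$$p(\lambda)=\det\begin{pmatrix}I_N-\lambda X&BW\\ \lambda\zeta_I&r_IW\end{pmatrix}.$$

Only $N$ columns contain $\lambda$. Hence $\deg p\le N$, however many targets there are. By Hadamard's inequality, $|p(\lambda)|\le\prod_{t\in I}\|R_t(\lambda)\|$. Inequality (8) now yields

$$\sum_{t\in I}\int\ln\|R_t\|\,d\nu\ge\int\ln|p|\,d\nu\ge\ln\operatorname{vol}(I)-CN.$$

Together with (12), this proves (9). ■

### 3.2 Optimality of Algorithm 1

The next lemma bounds the total progress that can be demanded of the CGM. Related determinant arguments appear in the analysis of greedy reduced bases [16] and of linear bandits [17].

**Lemma 3.2** Let $t_1,\dots,t_k$ be distinct, let $\Gamma$ be the Gram matrix of $r_{t_1},\dots,r_{t_k}$, and let $\eta>0$. Then

$$\det(I_k+\Gamma/\eta^2)\le2^ke^{2V(\eta)}. \tag{13}$$

Suppose also that $\{0\}=W_0\subset W_1\subset\dots\subset W_k$ are subspaces with $\operatorname{dist}(r_{t_i},W_i)\le\eta$. Then $\rho_i=\operatorname{dist}(r_{t_i},W_{i-1})$ satisfy

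$$\sum_{i=1}^k\ln\frac{\rho_i}{2\eta}\le V(\eta). \tag{14}$$

**Proof.** The determinant in (13) is the sum of the $2^k$ principal minors of $\Gamma/\eta^2$. By (5), each minor is at most $e^{2V(\eta)}$.

Let $\Gamma_i$ be the Gram matrix of the projections of $r_{t_1},\dots,r_{t_k}$ onto $W_i^\perp$, and put $G_i=I_k+\Gamma_i/\eta^2$. Then $G_{i-1}\succeq G_i\succeq I_k$, so all eigenvalues of $G_i^{-1}G_{i-1}$ are at least one. The largest is at least the ratio of the $i$-th diagonal entries. Consequently,

$$\frac{\det G_{i-1}}{\det G_i}\ge\frac{1+\rho_i^2/\eta^2}{2}\ge\frac{\rho_i^2}{2\eta^2}.$$

Multiplying over $i$ and using $\det G_k\ge1$ and (13), we obtain (14). ■

We now define $N^*(\varepsilon)$ precisely. It is the least $N$ for which some method of cost $N$ makes all $T$ residuals at most $\varepsilon$ with probability at least $1/2$, for every matrix satisfying Assumption 1A.

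**Theorem 3.2** Under Assumption 1A, for every $\delta>0$ there is $\Lambda=\Lambda(S,\delta)$ such that (6) holds for all sequences of targets and all $\varepsilon>0$. Algorithm 1 attains the upper bound and stores at most $V(\varepsilon/\Lambda)/\ln(\Lambda/2)$ solutions. For $S=[\mu,L]$, the choice $\Lambda=8$ gives cost at most $(\sqrt\kappa+1)V(\varepsilon/8)$.

**Proof.** Consider a successful method of cost $N$, and apply Theorem 3.1 with a parameter $\delta_0<1/2$. Some run both succeeds and satisfies (9). Hence $\varepsilon^{|I|}\ge(1-\delta_0)^{|I|}e^{-CN}\operatorname{vol}(I)$ for all $I$. Letting $\delta_0\to0$ gives $CN\ge V(\varepsilon)$.

For the upper bound, let $t_1<\dots<t_k$ be the indices at which Algorithm 1 executes Step 4. Let $W_i$ be the subspace $AU$ after the $i$-th execution. Lemma 3.2 applies, and $\rho_i=\|Az_{t_i}-r_{t_i}\|>\Lambda\eta$. Thus (14) gives

$$k\le\frac{V(\eta)}{\ln(\Lambda/2)}.$$

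After $m$ iterations, the CGM residual is the smallest of the vectors $p(AA^T)(Az_t-r_t)$ with $\deg p\le m$ and $p(0)=1$. By Lemma 3.1(ii), the $i$-th execution takes at most $1+\ln(K\rho_i/\eta)/C'$ iterations. Using (14) again, the total cost is at most

$$\frac{V(\eta)+k\,(C'+\ln(2K))}{C'}\le\left(1+\frac{C'+\ln(2K)}{\ln(\Lambda/2)}\right)\frac{V(\eta)}{C'}. \tag{15}$$

Choosing $C'$ close to $C$, and then $\Lambda$ large, proves (6). For an interval, take $K=2$, $C'=C\ge2/\sqrt\kappa$ and $\Lambda=8$ in (15). ■

### 3.3 Complexity for general non-linear functions

Under Assumption 1B, every exponent below the quadratic one is attainable. This follows from the standard local analysis of Chebyshev step sizes.

**Lemma 3.3** Under Assumption 1B, for every $C'\in(0,C)$ there is a gradient method satisfying (7). Its step sizes and $K$ depend only on $\mu,L,M$ and $C'$.

**Proof.** Choose $s$ with $3e^{-Cs}\le e^{-C's}$. Let $\lambda_1,\dots,\lambda_s$ be the Chebyshev nodes of $[\mu,L]$, so that $|\prod_i(1-\lambda/\lambda_i)|\le2e^{-Cs}$ on this interval.

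A step $x\mapsto x-\nabla f_t(x)/\lambda_i$ multiplies $\|x-c_t\|$ by at most $\kappa$. It differs from its linearization at $c_t$ by at most $\frac{M}{2\mu}\|x-c_t\|^2$. A cycle of $s$ such steps therefore produces a point $x^+$ with

$$\|x^+-c_t\|\le2e^{-Cs}\|x-c_t\|+s\kappa^{2s}\frac{M}{2\mu}\|x-c_t\|^2.$$

On a ball of fixed radius about $c_t$, each cycle thus contracts by $e^{-C's}$. A step of size $1/L$ contracts by $1-1/\kappa$ everywhere, so a fixed number $m_0$ of these steps brings $z$ into that ball. Take these steps first and then repeat the cycle. This gives (7) with $K=\kappa^se^{C'(m_0+s)}$. ■

Fix the inner products of the minimizers, and let $V_c$ be the function (5) formed from $c_1,\dots,c_T$. Let $N_c^*(\varepsilon)$ be the least number of function-and-gradient evaluations that gives $\|x_t-c_t\|\le\varepsilon$ for all $t$ with probability at least $1/2$. This must hold in every dimension, for every sequence that satisfies Assumption 1B and has these inner products.

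**Theorem 3.3** Let $C'\in(0,C)$, let $K$ be given by Lemma 3.3, let $\Lambda\ge8$, and put $V'=V_c(\varepsilon/\Lambda)$. Then

$$\frac{V_c(\sqrt\kappa\,\varepsilon)}{C}\le N_c^*(\varepsilon)\le\left(1+\frac{C'+\ln\big(2K(1+V')\big)}{\ln(\Lambda/2)}\right)\frac{V'}{C'}. \tag{16}$$

Algorithm 2 attains the upper bound.

**Proof.** For the lower bound, realize the given inner products by points $c_t\in R^d$. Apply Theorem 3.1 to the targets $r_t=c_t/\gamma$. The functions (3) then satisfy Assumption 1B, and their minimizers have the required inner products. A successful run has residuals at most $\sqrt L\,\varepsilon$. As in Theorem 3.2,

$$CN\ge V_c(\gamma\sqrt L\,\varepsilon)\ge V_c(\sqrt\kappa\,\varepsilon).$$

For Algorithm 2, assume inductively that $\|x_{t_i}-c_{t_i}\|\le\eta/(i+1)$. Since $\sum_{i\ge1}(i+1)^{-2}<1$,

$$\|z_t-c_t\|\le\Big\|c_t-\sum_ip_ic_{t_i}\Big\|+\eta\|p\|\le\sqrt2\,\sigma_t.$$

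Hence Step 3 returns an accurate point, and Step 4 continues the induction by (7).

Let $k$ now denote the final number of corrected problems. The number $\sigma_{t_i}^2+\eta^2$ is the squared distance from the augmented vector $(c_{t_i},\eta e_i)$ to the span of its predecessors. Therefore $\prod_i(1+\sigma_{t_i}^2/\eta^2)$ equals the determinant in (13), formed from the $c_{t_i}$. It follows that

$$\sum_{i=1}^k\ln\frac{\sigma_{t_i}}{\sqrt2\,\eta}\le V'.$$

Each term exceeds $\ln(\Lambda/2)$, so $k\le V'/\ln(\Lambda/2)\le V'$. The iteration counts in Step 4 add up to at most $[V'+k(C'+\ln(2K(k+1)))]/C'$, which gives (16). ■

## 4. Examples and discussion

No numerical experiments are reported, since (6) can be evaluated directly. Table 1 lists five cases with $\varepsilon\le1/2$.

Table 1: The function $V$ for several families of targets

| Targets | $V(\varepsilon)$ |
|---|---|
| One unit vector | $\ln(1/\varepsilon)$ |
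| $T$ orthonormal vectors | $T\ln(1/\varepsilon)$ |
| A fixed family spanning $d$ dimensions | $d\ln(1/\varepsilon)+O(1)$ |
| Any number of samples of a curve of length $\ell$ starting at $0$ | at most $\ell/(e\varepsilon)$ |
| Any number of samples on $[-a/2,a/2]$ of a curve analytic and bounded by $1$ on the disc of radius $a$ about $0$ | $O(\ln^2(1/\varepsilon))$ |

The first three rows follow from (5). For the fourth, subtract from each selected sample the previous one, and apply Hadamard's inequality and $\ln x\le x/e$. For the fifth, Taylor expansion places the samples within $2^{1-i}$ of a subspace of dimension $i$. Any $k$ samples therefore span a volume of at most $(2\sqrt k)^k2^{-k(k-1)/2}$.

The second row shows that $T$ orthonormal right-hand sides cost at least $T\ln(1/\varepsilon)/C$, even though they share one matrix. In the high-dimensional worst case, block methods, deflation and recycling cannot improve the leading term of $T$ separate CGM runs. The last two rows show the opposite situation: along such a curve, the cost of Algorithm 1 stays bounded however finely the curve is sampled.

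## 5. Application to real-time tracking

In real-time control, the budget is fixed and the accuracy is to be determined. Let $f_k$ be revealed at time $kh$, for $k=0,1,\dots$. These functions satisfy Assumption 1B with minimizers $c(kh)$. The real curve $c$ belongs to one of two classes:

- $\mathcal A_a$: it extends analytically to $|\operatorname{Im}t|<a$, with $\|c(t)\|\le1$ there.
- $\mathcal B_\Omega$: it extends to an entire function with $\|c(t)\|\le e^{\Omega|\operatorname{Im}t|}$.

After scaling, the second class contains every Lissajous curve with frequencies at most $\Omega$.

At time $kh$, a method first announces $x_k$. It then makes one function-and-gradient evaluation of some $f_j$ with $j\le k$. As in [11], earlier samples may be reused. The method knows $h,\mu,L,M$ and the class, but not the inner products of the minimizers. Define

$$E(h)=\inf_{\text{method},\,k_0}\ \sup_{n,\ (f_k),\ k\ge k_0}\big(\mathbb E\|x_k-c(kh)\|^2\big)^{1/2}.$$

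Randomization and an arbitrarily long initial phase are thus allowed. Put

$$\mathcal L=\sqrt{\frac{2\pi aC}{h}}\ \text{ for }\mathcal A_a,\qquad \mathcal L=\frac{\pi C}{\Omega h}\ \text{ for }\mathcal B_\Omega. \tag{17}$$

We need a predictor that amplifies past errors less than the corrector reduces them. The construction uses an outer function, as in classical prediction theory. A similar balance between accuracy and coefficient size occurs in sigma-delta quantization [18].

**Lemma 5.1** Fix one of the two classes and $\theta\in(0,1)$. Let $m=\lceil h^{-1/4}\rceil$ and $\Delta=mh$. For all small $h$, there are real numbers $p_1,\dots,p_s$ and $P\le h^{-O(1)}e^{\sqrt\theta\,Cm}$ such that

$$\sum_i|p_i|\le P,\qquad\Big\|c(t)-\sum_ip_i\,c(t-i\Delta)\Big\|\le Pe^{-\theta\mathcal L} \tag{18}$$

for every curve in the class and every real $t$.

**Proof.** Put $\ell=\theta\mathcal L$. In each class, we write $c$ as the convolution of a curve $w$, satisfying $\|w(t)\|\le1$, with a fixed integrable kernel whose Fourier transform is $\phi$. We also choose an even $2\pi$-periodic function $u\ge0$, with mean value $\bar u$.

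For $\mathcal A_a$, Poisson's formula for the strip gives $\phi(\omega)=1/\cosh(a\omega)$, where $w$ is the boundary value of $\operatorname{Re}c$. Take $u(\xi)=(\ell-a|\xi|/\Delta)_+$ on $[-\pi,\pi]$. Its support shrinks as $h\to0$, and

$$\bar u=\frac{\ell^2\Delta}{2\pi a}=\theta^2Cm.$$

For $\mathcal B_\Omega$, fix $\Omega<\Omega'<\Omega''=\Omega/\sqrt\theta$. Take $w=c$, and let $\phi$ be smooth, equal to one near $[-\Omega,\Omega]$, and supported in $[-\Omega',\Omega']$. The representation holds by the Paley–Wiener–Schwartz theorem. On $[0,\pi]$, let $u=\ell$ up to $\Omega'\Delta$, let $u=0$ beyond $\Omega''\Delta$, and interpolate linearly. Then

$$\bar u\le\frac{\ell\,\Omega''\Delta}{\pi}=\sqrt\theta\,Cm.$$

In both cases, $\bar u\le\sqrt\theta\,Cm$ and $u$ has Lipschitz constant $h^{-O(1)}$. Using the Fourier coefficients $\hat u_j$, define

$$G(z)=2\sum_{j\ge1}\hat u_jz^j,\qquad F(z)=e^{-G(z)}=1-\sum_{i\ge1}p_iz^i.$$

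On the unit circle, $|F(e^{i\xi})|=e^{\bar u-u(\xi)}$. By Parseval's identity, $\|\partial_\xi G\|_2=\sqrt2\|u'\|_2\le h^{-O(1)}$. The Cauchy–Schwarz inequality now gives

$$\sum_i|p_i|=O(\|\partial_\xi F\|_2)\le h^{-O(1)}e^{\bar u}.$$

The prediction error $c(t)-\sum_{i\ge1}p_ic(t-i\Delta)$ is the convolution of $w$ with the kernel whose transform is $\Psi(\omega)=F(e^{-i\omega\Delta})\phi(\omega)$. By Cauchy–Schwarz and Plancherel, the $L^1$ norm of this kernel is $O(\|\Psi\|_2+\|\Psi'\|_2)$. The choice of $u$ gives

$$|F(e^{-i\omega\Delta})|\,\big(|\phi(\omega)|+|\phi'(\omega)|\big)=O\big(e^{\bar u-\ell}\psi(\omega)\big).$$

Here $\psi(\omega)=e^{-(a|\omega|-\ell)_+}$ for $\mathcal A_a$, and $\psi$ is the indicator of $[-\Omega',\Omega']$ for $\mathcal B_\Omega$.

The suprema of $\psi^2$ over successive intervals of length $2\pi/\Delta$ have a bounded sum. Integrating over these intervals, with the above bound on $\partial_\xi G$, we obtain

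$$\|\Psi\|_2+\|\Psi'\|_2\le h^{-O(1)}e^{\bar u-\ell}.$$

Finally, truncate the series at an index $s$ with $\sum_{i>s}|p_i|\le e^{-\ell}$. Since $\|c(t)\|\le1$ on the real line, (18) follows. ■

**Theorem 5.1** Fix $\mu,L,M$ and one of the classes $\mathcal A_a$, $\mathcal B_\Omega$. In the model above, as $h\to0$,

$$\kappa^{-1/2}e^{-\mathcal L}\le E(h)\le e^{-(1-o(1))\mathcal L}. \tag{19}$$

The lower bound holds even for quadratics with a constant Hessian. The upper bound is attained by a deterministic method.

**Proof.** *Lower bound.* Fix a method and $k_0$. Set $\bar\omega=\sqrt{2\pi C/(ah)}$ for $\mathcal A_a$ and $\bar\omega=\Omega$ for $\mathcal B_\Omega$, and assume $\bar\omega h<\pi$. For large $T$, put

$$J=\Big\lfloor\frac{\bar\omega Th}{2\pi}\Big\rfloor,\qquad d=2J,\qquad\omega_j=\frac{2\pi j}{Th}.$$

Consider the high-dimensional Lissajous curve

$$r(t)=\sqrt{\frac\mu J}\,\sum_{j=1}^Jb_j\big(\cos(\omega_jt)\,e_{2j-1}+\sin(\omega_jt)\,e_{2j}\big),$$

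with $b_j=e^{-a\omega_j}$ for $\mathcal A_a$ and $b_j=1$ for $\mathcal B_\Omega$. Take $A$ from Theorem 3.1 with $N=k_0+T$ and $Q=2N+d$, and let $f_k(x)=\frac12\|Ax-r(kh)\|^2$. The curve $c=A^{-1}r$ belongs to the required class, because

$$\|c(t)\|^2\le\frac1J\sum_jb_j^2\cosh(2\omega_j\operatorname{Im}t).$$

On the window $k_0\le k<k_0+T$, the $d$ sequences $\sqrt{2/T}\cos(\omega_jkh)$ and $\sqrt{2/T}\sin(\omega_jkh)$ are orthonormal. Use them as weights to form combinations $\tilde r_i$ of the targets and $\tilde x_i$ of the outputs. The $\tilde r_i$ are orthogonal, and each norm $b_j\sqrt{\mu T/d}$ occurs twice.

The $\tilde x_i$ are outputs of a method of cost $N$. Bessel's inequality, the arithmetic–geometric mean inequality and (9) give, with probability at least $1-\delta$,

$$\sum_k\|Ax_k-r(kh)\|^2\ge\sum_i\|A\tilde x_i-\tilde r_i\|^2\ge(1-\delta)^2\mu T\,e^{-2CN/d}\Big(\prod_jb_j\Big)^{2/J}.$$

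Divide by $LT$, take expectations, and let $T\to\infty$ and $\delta\to0$. We have $N/d\to\pi/(\bar\omega h)$. The geometric mean of the $b_j$ tends to $e^{-a\bar\omega/2}$ for $\mathcal A_a$ and equals one for $\mathcal B_\Omega$. Since

$$\frac{\pi C}{\bar\omega h}+\frac{a\bar\omega}2=\sqrt{\frac{2\pi aC}{h}}$$

in the first case, both cases give $E(h)\ge\kappa^{-1/2}e^{-\mathcal L}$.

*Upper bound.* Fix $\theta\in(0,1)$ and $C'\in(\sqrt\theta\,C,C)$. Use the predictor of Lemma 5.1 and the corrector of Lemma 3.3. For small $h$, we have $Ke^{-C'm}P\le1/2$.

Set $y_j=0$ for $j<0$. At time $j\Delta$, project $\sum_ip_iy_{j-i}$ onto the unit ball. From this point, spend the next $m$ evaluations on corrector steps for $f_{jm}$, and call the result $y_j$. By (7) and (18), the errors $\epsilon_j=\|y_j-c(j\Delta)\|$ satisfy

$$\epsilon_j\le\tfrac12\Big(e^{-\theta\mathcal L}+\max_{1\le i\le s}\epsilon_{j-i}\Big).$$

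Since $\epsilon_j\le1$ for $j<0$, we obtain $\epsilon_j\le2e^{-\theta\mathcal L}$ after a number of blocks that depends on neither the instance nor the dimension.

It remains to define the announced points. Put $q=\lceil5\mathcal L/\ln(1/h)\rceil$. For $jm\le k<(j+1)m$, obtain $x_k$ by polynomial extrapolation, as in [12], from the available values $y_{j-1},\dots,y_{j-q}$.

Write $kh=(j-1+\tau)\Delta$ with $1\le\tau<2$. In Newton's backward formula, the $i$-th difference has coefficient $\binom{\tau+i-1}{i}\le i+1$. For all sufficiently late $k$, it follows that

$$\|x_k-c(kh)\|\le q\,2^{q+1}e^{-\theta\mathcal L}+(q+1)\,\Delta^q\sup_t\|c^{(q)}(t)\|.$$

The last supremum is at most $(q/a)^q$ for $\mathcal A_a$, by Cauchy's estimate. It is at most $\Omega^q$ for $\mathcal B_\Omega$, by Bernstein's inequality. For small $h$, we have $q\Delta/a\le h^{1/5}$ in the first case and $\Omega\Delta\le h^{1/5}$ in the second. The last term is therefore at most $(q+1)e^{-\mathcal L}$.

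Since $q=o(\mathcal L)$, we conclude that $E(h)\le e^{-(\theta-o(1))\mathcal L}$. As $\theta<1$ is arbitrary, (19) follows. ■

Thus analytic paths can be tracked more accurately than any power of $h$, but no first-order method achieves $e^{-\mathrm{const}/h}$ for them uniformly in the dimension. The three-link arm of [1] is itself low-dimensional and nonconvex, so Theorem 5.1 does not apply to it directly. The upper bound of Theorem 3.2 does cover redundant linear kinematics, because $A$ may have more columns than rows.

## 6. Conclusion

This study measures the cost of a sequence of problems by the volume function $V$. The following results hold in exact arithmetic and in the worst case over the dimension.

1. For least squares problems with a common matrix, no adaptive or randomized method reduces the volume of the residuals faster than $e^{-C}$ per gradient.
2. The CGM with Fischer's projection and two tolerances meets this limit for every sequence of targets, up to a factor $1+\delta$ and a fixed change of tolerance.
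3. A corresponding law holds under Assumption 1B when the inner products of the minimizers are known.
4. The optimal real-time error exponents for analytic and bandlimited paths are given by (17), when earlier samples may be reused.

The lower bounds require the dimension to grow with the budget. The optimal cost in a fixed dimension, the sharp constant without a Lipschitz Hessian, and the effect of rounding errors are not settled here.

## References

[1] A. Alhawarat, S. Masmali, I. M. Sulaiman, I. A. R. Moghrabi, N. Ahmad, and S. Ismail, "A descent conjugate gradient method for large scale unconstrained optimization problems with application," doi:10.54216/IJNS.260220.

[2] M. R. Hestenes and E. Stiefel, "Methods of conjugate gradients for solving linear systems," *J. Res. Natl. Bur. Stand.*, vol. 49, pp. 409–436, 1952.

[3] A. S. Nemirovsky, "Information-based complexity of linear operator equations," *J. Complexity*, vol. 8, pp. 153–175, 1992.

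[4] Y. Saad, "On the Lanczos method for solving symmetric linear systems with several right-hand sides," *Math. Comp.*, vol. 48, pp. 651–662, 1987.

[5] T. F. Chan and W. L. Wan, "Analysis of projection methods for solving linear systems with multiple right-hand sides," *SIAM J. Sci. Comput.*, vol. 18, pp. 1698–1721, 1997.

[6] P. F. Fischer, "Projection techniques for iterative solution of Ax = b with successive right-hand sides," *Comput. Methods Appl. Mech. Engrg.*, vol. 163, pp. 193–204, 1998.

[7] M. Guido, D. Kressner, and P. Ricci, "Subspace acceleration for a sequence of linear systems and application to plasma simulation," *J. Sci. Comput.*, 2024.

[8] M. Simchowitz, A. El Alaoui, and B. Recht, "Tight query complexity lower bounds for PCA via finite sample deformed Wigner law," in *Proc. STOC*, 2018.

[9] S. Chewi, J. de Dios Pont, J. Li, C. Lu, and S. Narayanan, "Query lower bounds for log-concave sampling," in *Proc. FOCS*, 2023.

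[10] A. Simonetto, A. Mokhtari, A. Koppel, G. Leus, and A. Ribeiro, "A class of prediction-correction methods for time-varying convex optimization," *IEEE Trans. Signal Process.*, vol. 64, pp. 4576–4591, 2016.

[11] L. Madden, S. Becker, and E. Dall'Anese, "Bounds for the tracking error of first-order online optimization methods," *J. Optim. Theory Appl.*, vol. 189, pp. 437–457, 2021.

[12] T. Kamijima, N. Marumo, and A. Takeda, "A simple yet highly accurate prediction-correction algorithm for time-varying optimization," arXiv:2504.05798, 2025.

[13] A. X. Wu, I. R. Petersen, and I. Shames, "A fundamental convergence rate bound for gradient based online optimization algorithms with exact tracking," preprint, 2025.

[14] T. Ransford, *Potential Theory in the Complex Plane*. Cambridge: Cambridge University Press, 1995.

[15] T. A. Driscoll, K.-C. Toh, and L. N. Trefethen, "From potential theory to matrix iterations in six steps," *SIAM Review*, vol. 40, pp. 547–578, 1998.

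[16] R. DeVore, G. Petrova, and P. Wojtaszczyk, "Greedy algorithms for reduced bases in Banach spaces," *Constr. Approx.*, vol. 37, pp. 455–466, 2013.

[17] Y. Abbasi-Yadkori, D. Pál, and C. Szepesvári, "Improved algorithms for linear stochastic bandits," in *Adv. Neural Inf. Process. Syst.*, vol. 24, 2011.

[18] C. S. Güntürk, "One-bit sigma-delta quantization with exponential accuracy," *Comm. Pure Appl. Math.*, vol. 56, pp. 1608–1630, 2003.
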